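# Classification of every point of a union of subspaces with sparsest representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fawzi and Frossard showed that a suitable finite dictionary makes ℓ₁ sparse coding detect the subspace of every point in a union of disjoint subspaces. For ℓ₀ sparse coding, they obtained this at almost every point. We ask whether the word "almost" can be removed, and give an exact criterion. A finite dictionary always exists when no subspace is one-dimensional, whatever the dimensions and angles. However, four lines and four planes in ℝ⁴ can defeat every finite dictionary, and for rational lines and planes in ℝ⁴ the existence of a dictionary is undecidable. The obstruction disappears if ties are broken by the ℓ₁ norm. For classification, it also disappears if atoms may lie outside the subspaces.**

## I. Introduction

A common way to classify a signal is to write it with few atoms of a dictionary and look at which atoms are used [2]. When the data lie on a union of subspaces, this works if each point selects atoms of its own subspace. The ℓ₀ representation is usually regarded as the ideal one for this purpose, and the ℓ₁ representation as its tractable substitute.

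The existence results of Fawzi and Frossard [1] rank the two in the opposite order. For disjoint subspaces, their ℓ₁ dictionary is correct at every point. Their ℓ₀ dictionary is correct only outside a set of measure zero. This set consists of points with short representations in atoms of other subspaces. One can repair such a point by making it an atom, but the new atom may create new exceptions.

In this paper, we determine when the repairs can be completed with finitely many atoms. Wrong representations with three or more atoms can always be eliminated. Those with two atoms set off a chain reaction that starts from the one-dimensional subspaces, and a finite dictionary exists exactly when this reaction stops. We then show that the reaction can simulate any Turing machine.

Section II states the problem. Section III gives a counterexample, the criterion and its consequences for classification. Section IV proves undecidability. Related work and open questions follow in Sections V and VI.

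## II. Problem formulation

Let $\mathcal W_1,\dots,\mathcal W_L$, with $L\ge2$, be nonzero subspaces of $\mathbb R^n$ of dimensions $\delta_1,\dots,\delta_L$, and let $\delta=\max_i\delta_i$. As in the ℓ₁ analysis of [1], we assume throughout that they are *disjoint*: $\mathcal W_i\cap\mathcal W_j=\{0\}$ for $i\ne j$. Lines and planes always pass through the origin. A *direction* is a line contained in some $\mathcal W_i$.

A dictionary $\mathbf D$ is a finite set of pairwise non-parallel unit vectors, called atoms. A *sparsest representation* of $x$ is any solution of
$$\min_c\|c\|_0\quad\text{subject to}\quad x=\mathbf Dc .$$
Its *code* is the nonnegative vector $(c_+,c_-)$ formed by the positive and negative parts of $c$. Since minimizers need not be unique, we require all of them to be correct, as is customary for ℓ₁ [7].

Suppose that each subspace is assigned to class 1 or class 2. A linear classifier $(w,b)$ outputs 1 if $w^T(c_+,c_-)\le b$, and 2 otherwise. It is *exact* if every nonzero point of the union has a representation and all its sparsest representations receive the right label. The following are the two problems of [1] in the ℓ₀ case, with no exceptional set allowed.

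**Problem 1.** *Is there a dictionary that admits an exact linear classifier?*

**Property 1** (subspace detection property, $\mathbf D$-SDP). *The atoms of $\mathbf D$ lie in $\bigcup_i\mathcal W_i$, every $x\in\mathcal W_i$ has a representation, and every sparsest one uses only atoms of $\mathcal W_i$.*

**Problem 2.** *Is there a dictionary for which the $\mathbf D$-SDP holds?*

As noted in [1], a solution of Problem 2 solves Problem 1: take $b=0$, with weight $-1$ on atoms of class 1 and $+1$ on atoms of class 2.

Random sampling does not solve Problem 2. In $(\mathbb R^2)^3$, take
$$\mathcal W_1=\{(u,0,0)\},\quad \mathcal W_2=\{(0,u,0)\},\quad \mathcal W_3=\{(u,u,u')\}.$$
An atom $(u,0,0)$ and two atoms of $\mathcal W_2$ represent $(u,u,0)\in\mathcal W_3$. Almost surely, this point needs four uniformly sampled atoms of $\mathcal W_3$, however many are drawn.

## III. Subspace detection at every point

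Call a set of directions *closed* if it has the following property: whenever it contains $a$ and $a'$, neither lying in $\mathcal W_k$, and $(a+a')\cap\mathcal W_k\neq\{0\}$, it also contains the direction $(a+a')\cap\mathcal W_k$. The **forced set** $\mathcal A$ is the smallest closed set containing every $\mathcal W_i$ that is a line.

If the $\mathbf D$-SDP holds, then *every forced direction carries an atom*. Indeed, each line $\mathcal W_i$ must carry one. If $a$ and $a'$ as above carry atoms, a nonzero $x\in(a+a')\cap\mathcal W_k$ has a wrong representation with two atoms. That representation cannot be sparsest, so $x$ is a multiple of an atom.

### A. Counterexample

Let $Q=\begin{pmatrix}0&1\\1&1\end{pmatrix}$, $f_0=(1,0)$ and $f_t=Q^tf_0$, so that $f_{t+1}=f_t+f_{t-1}$. In $\mathbb R^2\times\mathbb R^2$, take the four planes
$$\mathcal W_1=\{(u,0)\},\quad\mathcal W_2=\{(0,u)\},\quad\mathcal W_3=\{(u,u)\},\quad\mathcal W_4=\{(u,Qu)\},$$
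and the four lines spanned by
$$(f_0,-f_0),\quad(f_0,2f_0),\quad(f_1,-f_1),\quad(f_1,2f_1).$$
These subspaces are disjoint, since $Q$ has no rational eigenvalue. Define $x^i_t\in\mathcal W_i$ by
$$x^1_t=(f_t,0),\quad x^2_t=(0,f_t),\quad x^3_t=(f_t,f_t),\quad x^4_t=(f_t,f_{t+1}).$$
The lines force the directions of $x^1_t,x^2_t,x^3_t$ for $t=0,1$. For $t\ge1$ we have
$$x^4_t=x^3_t+x^2_{t-1},\qquad x^3_{t+1}=x^4_t+x^1_{t-1},$$
$$x^2_{t+1}=x^4_t-x^1_t,\qquad x^1_{t+1}=x^3_{t+1}-x^2_{t+1}.$$
By induction, the direction of every $x^1_t$ is forced. These directions are distinct, because consecutive Fibonacci numbers are coprime. Hence no dictionary satisfies the $\mathbf D$-SDP, although the ℓ₁ version of the property is achievable by [1, Theorem 2].

### B. Existence of a dictionary

The forced set turns out to be the only obstruction.

**Theorem 1.** *A dictionary satisfying the $\mathbf D$-SDP exists if and only if $\mathcal A$ is finite. In that case $(|\mathcal A|+L\delta)^{((\delta+2)!)^2}$ atoms suffice. In particular, such a dictionary exists whenever all $\delta_i\ge2$.*

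*Proof:* Necessity was shown above. Assume that $\mathcal A$ is finite.

A *$k$-relation* is a nonempty set $S$ of atoms outside $\mathcal W_k$ that has a linear combination in $\mathcal W_k$ with all coefficients nonzero. It has at least two elements. Put $U(S)=\operatorname{span}(S)\cap\mathcal W_k$. The relation is *beaten* if $U(S)$ lies in the span of at most $|S|-1$ atoms of $\mathcal W_k$. A beaten relation stays beaten when atoms are added.

It suffices to make every $\mathcal W_k$ spanned by its atoms and every relation beaten. Indeed, if a representation of $x\in\mathcal W_k$ uses atoms outside $\mathcal W_k$, these form a $k$-relation $S$ and their contribution lies in $U(S)$. Replacing them gives a strictly sparser representation. Note that once $\mathcal W_k$ is spanned, all $k$-relations of size greater than $\delta_k$ are beaten.

We enlarge the dictionary by a single operation. To *insert* a subspace $V\subset\mathcal W_j$ of dimension $v\ge2$, we add a basis $B$ of $V$, one atom at a time. Each atom is chosen outside all those subspaces
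$$\operatorname{span}(T)+\mathcal W_k,\qquad k\ne j,\quad T\text{ a set of atoms already present},$$
that do not contain $V$. This excludes finitely many proper subspaces of $V$, and it ensures that no two atoms are parallel.

**Lemma 1.** *Just after the insertion, let $S$ be a $k$-relation that meets $B$. Then $|S|\ge v+1$. If $|S|=v+1$, then $S\subset V+\mathcal W_k$, $\dim U(S)\le1$, and $S\setminus B$ is linearly independent modulo $\mathcal W_k$.*

To see this, let $d$ be the last atom added to $S$, and let $T=S\setminus\{d\}$. We have $k\neq j$ and $d\in\operatorname{span}(T)+\mathcal W_k$. The choice of $d$ therefore gives $V\subset\operatorname{span}(T)+\mathcal W_k$. Since $V\cap\mathcal W_k=\{0\}$, we get $|T|\ge v$. If $|T|=v$, then $T$ is independent modulo $\mathcal W_k$ and $\operatorname{span}(T)+\mathcal W_k=V+\mathcal W_k$. The three remaining claims follow.

*Initialization.* Put one atom on each forced direction, then insert each $\mathcal W_j$ with $\delta_j\ge2$. Every subspace is now spanned. By Lemma 1, relations of size 2 involve only forced directions. They are beaten because $\mathcal A$ is closed.

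We now run a stage for each $r=3,\dots,\delta$, which beats all relations of size $r$. It inserts only subspaces of dimension $r-1$, so by Lemma 1 it creates no relation of size less than $r$. It may create new relations of size $r$, and for this reason it has two rounds.

*First round.* Consider each unbeaten $k$-relation $S$ of size $r$ present at the start of the stage. We have $\delta_k\ge r$ and $\dim U(S)\le r-1$. Insert a subspace $V$ of dimension $r-1$ with $U(S)\subset V\subset\mathcal W_k$. Call the dictionary at the end of the round $\mathbf D'$. By Lemma 1, each of its unbeaten relations of size $r$ has a one-dimensional $U(S)$.

*Second round.* Let $X$ be the finite set consisting of these directions $U(S)$, together with the directions of all nonzero components $d_k$ in decompositions
$$d=d_j+d_k,\qquad d\in\mathbf D',\quad d_j\in\mathcal W_j,\quad d_k\in\mathcal W_k,\quad j\ne k.$$
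Treat each $a\in X$ in turn, and let $\mathcal W_j$ contain $a$. If $\delta_j<r$, do nothing. Otherwise insert a subspace $V$ of dimension $r-1$, with $a\subset V\subset\mathcal W_j$, subject to two conditions for all $k\neq j$:

1. Every atom already present that lies in $V+\mathcal W_k$ lies in $a+\mathcal W_k$.
2. The new atoms lie outside $a'+\mathcal W_k$ for every $a'\in X$.

Condition 1 asks the proper subspace $V/a$ of $\mathcal W_j/a$ to avoid finitely many nonzero vectors, which a generic choice does. Condition 2 can be met because
$$\dim\big(V\cap(a'+\mathcal W_k)\big)\le1<r-1.\tag{1}$$

After this round, each direction of $X$ lies in the span of at most $r-1$ atoms of its own subspace. So all relations of size $r$ within $\mathbf D'$ are beaten.

Let $S$ be any other $k$-relation of size $r$. Let $B$ be the last inserted basis that meets $S$, with associated spaces $a\subset V\subset\mathcal W_j$. By Lemma 1 and condition 1, the nonempty set $S\setminus B$ lies in $a+\mathcal W_k$ and is independent modulo $\mathcal W_k$. It is therefore a single atom $d$, and $S=B\cup\{d\}$.

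Since $d\in a+\mathcal W_k$ and $d\notin\mathcal W_k$, condition 2 shows that $d$ was not added in the second round. Thus $d\in\mathbf D'$. Writing $d=d_j+d_k$ with $d_j\in a$ and $d_k\in\mathcal W_k$, we obtain
$$U(S)=(V+\mathbb Rd)\cap\mathcal W_k=\mathbb Rd_k .$$
This is $\{0\}$ or a member of $X$, so $S$ is beaten. The stage is complete.

*Size.* The initial dictionary has at most $|\mathcal A|+L\delta$ atoms. A round that starts with $N\ge\max(L,r)$ atoms ends with at most
$$N+(r-1)\Big(L\tbinom Nr+L^2N\Big)\le N^{r+2}.$$
Multiplying the exponents over all rounds gives the stated bound. ∎

Inequality (1) explains why pairs are special. A wrong representation with three or more atoms can be beaten by atoms that we are free to move. A wrong pair can be beaten by only one atom, whose direction is prescribed.

When all dimensions equal $\delta$, Lemma 1 shows that the initialization already solves Problem 2, with $L\delta$ atoms. The difficulty thus comes from unequal dimensions.

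The counterexample has the least possible ambient dimension and number of lines. Indeed, suppose that the lines span a space $E$ of dimension at most 3. All forced directions lie in $E$, and at most one $\mathcal W_k$ meets $E$ in dimension 2 or more. Every other subspace holds at most one forced direction, and those in $\mathcal W_k$ come from pairs of these. So $\mathcal A$ is finite.

### C. Consequences for classification

**Corollary 1.** *For disjoint subspaces, Problem 1 always has a positive answer.*

*Proof:* If at most one subspace has dimension 2 or more, each forced direction is one of the lines or comes from a pair of them, and Theorem 1 applies. Otherwise, disjointness gives $n\ge4$ and $\delta_i\le n-2$ for all $i$. Enlarge the lines one at a time, replacing $\mathcal W_i$ by $\mathcal W_i+\mathbb Rz$ with $z$ outside all the proper subspaces $\mathcal W_i+\mathcal W_j$. Disjointness and the bound $n-2$ are preserved. Now apply Theorem 1 to the enlarged subspaces. ∎

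The atoms in this proof may lie outside the data. They can be kept inside if we change the treatment of ties.

**Corollary 2.** *For any disjoint subspaces, there is a dictionary in $\bigcup_i\mathcal W_i$, spanning each subspace, with the following property. Among the sparsest representations of any $x\in\mathcal W_k$, those of least ℓ₁ norm use only atoms of $\mathcal W_k$.*

*Proof:* Initialize as in Theorem 1, but with atoms on the lines $\mathcal W_i$ only, instead of on all of $\mathcal A$. An unbeaten $k$-relation of size 2 has $\delta_k\ge2$, and it represents a unit vector $y\in\mathcal W_k$ with ℓ₁ norm greater than 1. Insert a plane of $\mathcal W_k$ through $y$. Choose its two atoms on either side of $y$, and so close to it that they represent $y$ with a smaller ℓ₁ norm. Doing this for each such relation creates no new relation of size 2.

Now run the stages $r\ge3$, whose analysis did not use that relations of size 2 are beaten. In any representation that uses wrong atoms, these can be replaced so as to decrease the support, or to decrease the ℓ₁ norm without enlarging the support. ∎

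## IV. Undecidability in four dimensions

For subspaces with rational bases, the forced set can be enumerated, and the enumeration stops if the set is finite. We show that no algorithm can tell whether it will stop. Call $\mathbf D$ a *training dictionary* if its atoms lie in the union and every subspace contains at least one of them.

**Theorem 2.** *From a Turing machine $M$, one can compute disjoint rational lines and planes in $\mathbb R^4$, divided into two classes, for which the following are equivalent:*

*(a) $M$ halts on the blank tape.*

*(b) Some dictionary satisfies the $\mathbf D$-SDP.*

*(c) Some training dictionary admits an exact linear classifier.*

*If $M$ halts after $T$ steps, every dictionary as in (b) or (c) has at least $T$ atoms.*

*Proof:* We describe the computation by local rules, and then turn the rules into subspaces.

**Step 1: rules.** Given a finite set of symbols, a *fact* is a pair $(A,z)$, also written $A_z$, where $A$ is a symbol and $z\in\mathbb Z^2$. A *rule* has two facts as premises and one as conclusion. It may be applied after translating all three positions by the same vector. The *derived* facts are those obtained in this way from a finite set of *seeds*.

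As symbols, take the states $q$ and tape letters $s$ of $M$, an end marker $\#$, and two copy signals $C^{+1},C^{-1}$. Write $\square$ for the blank letter. The seeds are the initial state at $(0,0)$, together with $\square_{0,0}$, $\#_{-1,0}$ and $\#_{1,0}$. For each transition $(q,s)\mapsto(q',s',\epsilon)$, where $\epsilon=\pm1$ is the head movement, take the rules
$$q_{0,0},\ s_{0,0}\ \to\ s'_{0,1},\ \ q'_{\epsilon,1},\ \ C^{-1}_{-1,0},\ \ C^{+1}_{1,0}.$$
For each letter $s$ and each $\sigma=\pm1$, take the rules
$$C^\sigma_{0,0},\ s_{0,0}\ \to\ s_{0,1},\ \ C^\sigma_{\sigma,0};\qquad\qquad C^\sigma_{0,0},\ \#_{0,0}\ \to\ \square_{0,1},\ \ \#_{\sigma,1}.$$
A list of conclusions stands for one rule per conclusion.

Suppose that row $t$ holds the tape at time $t$ in cells $-t,\dots,t$, the state at the head position, and markers at $\pm(t+1)$. If $M$ has halted, no rule applies in this row. Otherwise the copy signals travel from the head to the markers, and exactly the corresponding row $t+1$ is produced. By induction, finitely many facts are derived if and only if $M$ halts, and their number is then at least $T$.

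Next, we make the rules safe to use backwards. For each rule $\varphi,\varphi'\to\psi$, introduce two new symbols $E,E'$ and replace the rule by
$$\varphi,\varphi'\to E_{0,0},\qquad\varphi,\varphi'\to E'_{0,0},\qquad E_{0,0},E'_{0,0}\to\psi .$$
Every rule now involves three distinct symbols. The new derived set $\mathcal F$ consists of the old one, together with the facts $E_z,E'_z$ for each translate whose two premises are derived. Thus $\mathcal F$ is finite if and only if $M$ halts. Inspection of the three rules also gives:

(∗) *If $\mathcal F$ contains any two of the three facts of a translated rule, it contains the third.*

**Step 2: subspaces.** The construction has as parameters a $2\times2$ matrix $F_A$ for each symbol, two numbers $\alpha,\beta>0$, and some vectors $y\in\mathbb R^2$. They will be fixed in Step 3. For $z=(x,t)$, put $\omega(z)=\alpha^x\beta^t$. To each fact we attach the auxiliary plane
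$$G(A,z)=\{(u,\ \omega(z)F_Au):u\in\mathbb R^2\}.$$

For each rule $(A_1,z_1),(A_2,z_2)\to(A_3,z_3)$, create two *links*. Each link has its own vector $y$ and its own three *ports* $r=1,2,3$, where port $r$ has symbol $A_r$ and offset $z_r$. With $M_r=\omega(z_r)F_{A_r}$, attach to these ports the vectors
$$u_1=(M_1-M_3)^{-1}y,\quad u_2=-(M_2-M_3)^{-1}y,\quad u_3=-u_1-u_2,\quad v_r=M_ru_r .$$
Then
$$u_1+u_2+u_3=0,\qquad v_1+v_2+v_3=0.\tag{2}$$
Moreover, $u_3=(M_2-M_3)^{-1}(M_1-M_2)(M_1-M_3)^{-1}y$. So each $u_r$ is an invertible linear function of $y$ when the three differences are invertible.

For each seed $(A,z)$, create two further ports with symbol $A$ and offset $z$, belonging to no link. Each has its own vector $y$, and we set $u=y$ and $v=\omega(z)F_Au$.

From now on, $i,j,k$ range over all ports. Each port $i$ has a symbol $A_i$, an offset $z_i$, and vectors $u_i$ and $v_i=\omega(z_i)F_{A_i}u_i$. Put
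$$P_i=\operatorname{span}\{(u_i,0),(0,v_i)\},\qquad d_i(z)=(u_i,\ \omega(z)v_i)\in P_i\cap G(A_i,z_i+z).$$
The subspaces of the theorem are the planes $\mathcal W_i=P_i$ for link ports, and the lines $\mathcal W_i=\mathbb Rd_i(0)$ for seed ports. Ports of premises form class 1. Ports of conclusions and of seeds form class 2.

**Step 3: excluding unwanted relations.** Write $[u,u']=\det(u,u')$ and $\Delta_{ij}=[v_i,v_j]/[u_i,u_j]$. Call three distinct ports *related* if they form a link or all have the same symbol.

**Lemma 2.** *One can compute rational parameters such that $\omega$ is injective, the construction is defined, and:*

*(i) $[u_i,u_j]\ne0$ and $[v_i,v_j]\neq0$ for all $i\ne j$;*

*(ii) $\omega(z)\Delta_{ik}\ne\omega(z')\Delta_{jk}$ for all $z,z'$, whenever $i,j,k$ are distinct and not related.*

To prove the lemma, first set $\alpha=\beta=1$, and abbreviate $F_{A_i}$ to $F_i$. None of the following rational functions of the matrices and the vectors $y$ vanishes identically:
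$$[u_i,u_k],\qquad[v_i,v_k]\qquad(i\ne k),\tag{3}$$
$$[v_i,v_k]-\det(F_k)\,[u_i,u_k]\qquad(A_i\ne A_k),\tag{4}$$
$$[F_iu_k,\ F_ku_k]\qquad(A_i\ne A_k).\tag{5}$$
For (5), note that $u_k$ ranges over $\mathbb R^2$ and that $F_k^{-1}F_i$ is generically not scalar. Expression (4) equals $[(F_i-F_k)u_i,F_ku_k]$. If $i$ and $k$ share no link, then $u_i$ and $u_k$ vary independently, which settles (3) and (4).

Within a link, one example suffices. Take $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(-1,-1)$. Let $F_r$ be the orthogonal projection onto $\mathbb Ru_r$, and let $y=(1/2,-1/2)$. The differences of the $F_r$ are invertible, and the formulas of Step 2 return these $u_r$. Since $v_r=u_r$ and $\det F_r=0$, expressions (3) and (4) equal $\pm1$.

For distinct unrelated $i,j,k$, we claim that
$$R_{ijk}=[v_i,v_k][u_j,u_k]-[v_j,v_k][u_i,u_k]$$
does not vanish identically either. Up to exchanging $i$ and $j$, there are three cases.

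- Port $j$ shares no link with $i$ or $k$, and $A_j\ne A_k$. We may set $u_j=u_k$, which gives $R_{ijk}=-[F_ju_k,F_ku_k][u_i,u_k]$.
- Port $j$ shares no link with $i$ or $k$, and $A_j=A_k$. Then $A_i\ne A_k$, and $R_{ijk}$ is the product of $[u_j,u_k]$ and (4).
- Ports $i$ and $j$ share a link that does not contain $k$. Their symbols differ, so we may assume $A_i\ne A_k$. Setting $u_k=u_i$ gives $R_{ijk}=[F_iu_i,F_ku_i][u_j,u_i]$.

In each case we obtain a product of nonzero rational functions, which proves the claim.

By exhaustive search, we can therefore find integer matrices and vectors $y$ for which the quantities (3), these $R_{ijk}$, and all $\det(F_A-F_B)$ with $A\neq B$ are nonzero. Choose a prime $p>3$ that divides none of their numerators or denominators. Now replace $\alpha=\beta=1$ by
$$\alpha=2^{p-1},\qquad\beta=3^{p-1}.$$
Then $\omega$ is injective, and $\omega(z)\equiv1\pmod p$ for all $z$. The inverses in Step 2 still exist, and all $u_i,v_i$ are unchanged modulo $p$. So (i) holds. For unrelated triples we have $\Delta_{ik}\not\equiv\Delta_{jk}\pmod p$, which gives (ii) and proves the lemma.

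By (i), the planes $P_i$ are disjoint, hence so are the subspaces $\mathcal W_i$. Distinct pairs $(i,z)$ give non-parallel vectors $d_i(z)$.

**Step 4: (a) implies (b).** Let $\mathcal C$ consist of the seed lines and of the directions $\mathbb Rd_i(z)$ such that $i$ is a link port and $(A_i,z_i+z)\in\mathcal F$. If $M$ halts, $\mathcal C$ is finite. By Theorem 1, it suffices to show that $\mathcal C$ is closed.

Let $d_i(z)$ and $d_j(z')$ span members of $\mathcal C$, and suppose that their span meets $\mathcal W_k$ nontrivially, with $k\ne i,j$. We may assume that $k$ is a link port, since the seed lines are in $\mathcal C$. Also $i\ne j$, since $P_i\cap P_k=\{0\}$. The vector $\lambda d_i(z)+\mu d_j(z')$ lies in $P_k$ exactly when
$$\lambda[u_i,u_k]+\mu[u_j,u_k]=0,\qquad\lambda\,\omega(z)[v_i,v_k]+\mu\,\omega(z')[v_j,v_k]=0 .$$
A nonzero solution requires
$$\omega(z)\Delta_{ik}=\omega(z')\Delta_{jk}.\tag{6}$$
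By Lemma 2, the three ports are related.

If they form a link, (2) gives $\Delta_{ik}=\Delta_{jk}$, so $z=z'$ by (6). The intersection is spanned by $d_k(z)=-d_i(z)-d_j(z)$, whose direction is in $\mathcal C$ by (∗).

If they share the symbol $A$, then $\Delta_{ik}=\omega(z_i+z_k)\det F_A$, and likewise for $j$. By (6), $z+z_i$ and $z'+z_j$ equal a common value $z^*$, with $(A,z^*)\in\mathcal F$. The two vectors span $G(A,z^*)$. The intersection is spanned by $d_k(z^*-z_k)$, whose direction is again in $\mathcal C$.

**Step 5: the remaining implications.** That (b) implies (c) follows from Section II. Assume (c).

Suppose that $d,d'$ are atoms of one class, and that $x=\lambda d+\mu d'$ is a nonzero point of the other class. Then $x$ must be a multiple of an atom. Otherwise this representation is sparsest, and its code is the midpoint of the codes of $2\lambda d$ and $2\mu d'$. Since half-spaces are convex, $x$ would receive their label.

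We show by induction on derivations that, for every $(A,z)\in\mathcal F$, the plane $G(A,z)$ is spanned by two atoms of class 2, each parallel to some $d_i(z-z_i)$ with $A_i=A$. For a seed, the atoms on its two lines will do.

Now let a rule, translated by $z$, have premises with this property. In either of its links, the class 1 vectors $d_1(z)$ and $d_2(z)$ lie in the planes of the premises, so they are multiples of atoms. Hence so is the class 2 vector $d_3(z)=-d_1(z)-d_2(z)$. The two links yield two such vectors, which are independent and span the plane of the conclusion.

Distinct facts yield distinct atoms, so $|\mathbf D|\ge|\mathcal F|$. Thus $M$ halts, and $|\mathbf D|\ge T$. ∎

Theorems 1 and 2 show that Problem 2 for rational subspaces is equivalent to the halting problem. They also show that, when a dictionary exists, no computable function of the input bounds its minimal size. For the same subspaces, [1, Theorem 2] gives an ℓ₁ dictionary with $O(L/(1-\kappa)^2)$ atoms, where $\kappa$ is the cosine of the smallest angle between two of them.

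## V. Related work

The closest work is [1], which introduced Problems 1 and 2 and proved the almost-everywhere ℓ₀ result. Yang et al. [5] later proved an almost-sure ℓ₀ detection result for subspace clustering, which concerns the randomly drawn samples themselves. Neither result covers the exceptional points. Conditions for ℓ₁ detection appear in [3], [4]. Conditions that cover every point of a subspace are developed for basis pursuit and orthogonal matching pursuit in [6], [7], and for basis pursuit in [8]. They test a given dictionary, and concern those algorithms rather than ℓ₀ minimization.

The equal-dimension case of Theorem 1 is a general-position argument of the kind used for the spark [9]. The new ingredient is the two-round construction, which makes the repairs terminate for unequal dimensions. On the computational side, finding sparsest representations [10] and fitting a dictionary to finitely many samples [11] are known to be NP-hard. Theorem 2 concerns whether any finite dictionary exists.

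Several ideas in Section IV have classical sources. Writing a computation as a two-dimensional diagram with local rules goes back to work on tilings [12]. One-way gadgets similar to that of Step 1 are used for threshold processes on graphs [13]. Encoding problems by incidences is the method behind Mnëv's universality theorem [14] and the undecidability result of [15] on representing matroids by subspaces. Iterated intersections of lines in the plane, a different closure process, are studied in [16].

## VI. Discussion and open questions

For disjoint subspaces, ℓ₀ detection at every point is possible exactly when the forced set is finite. The negative results depend on one-dimensional subspaces and on requiring all minimizers to be correct. Theorem 1 and Corollary 2 show that both are essential.

Three questions remain open. First, the size bound of Theorem 1 is very large, and we have no matching lower bound: how many atoms are needed when no subspace is a line? Second, the number of subspaces in Theorem 2 grows with the machine: is Problem 2 decidable for each fixed $L$? Third, does Corollary 1 still hold when subspaces of the same class may intersect, as the original formulation in [1] allows?
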